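\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\title{A Short Proof of Convergence under Strategic Usage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users choose among services in order to be classified positively, they also decide which data each service learns from. Shekhtman and Dean proved that, in a realizable setting, services that retrain with memory are in a zero-loss state at all sufficiently late times. Their proof solves the users' optimization problem and shows that zero-loss states are invariant under sticky tie-breaking. We give a proof that needs neither step. Each user--service pair incurs loss at most once, and a single payoff comparison shows that a state in which no pair incurs loss is zero-loss. The argument is self-contained, takes about ten lines, and shows that the theorem holds without sticky tie-breaking.
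\end{abstract}

\section{INTRODUCTION}

A learning service sees only the people who choose to use it. A lender, for instance, learns about those who apply for its loans, and applicants go where they expect approval. Retraining changes who applies, which in turn changes the next training set.

\citet{shekhtman2024strategic} introduced \emph{strategic usage} to model this feedback between $n$ users and $m$ services. They showed that retraining on current users alone can oscillate forever. Their main result (their Theorem~6) is that any positive amount of memory prevents this: after finitely many steps, no service incurs loss on its users, and no service offers positive utility to a user whose label is negative.

Their proof first reaches the set of such \emph{zero-loss} states and then shows that the dynamics cannot leave it. It rests on five auxiliary results: a memory lemma (their Lemma~2), a formula for best responses obtained from a six-case derivative analysis (Lemma~7), a consequence of that formula (Corollary~8), a criterion for zero loss (Lemma~5), and invariance under sticky tie-breaking (Proposition~3).

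We instead count the bad timesteps along the whole trajectory, wherever they occur. There are at most $nm$, so there is a last one, and invariance is unnecessary. We also never compute a best response. It is enough that a user whose optimal payoff is nonpositive cannot have been offered positive utility anywhere. This proves the same conclusion under weaker hypotheses.

Section~\ref{sec:related} identifies the ideas taken from earlier work, and Section~\ref{sec:setting} states the model. Section~\ref{sec:results} contains the entire proof of the theorem, followed by a supplementary bound on the convergence time under sticky updates. Section~\ref{sec:conclusion} discusses the role of each hypothesis.

\section{RELATED WORK}\label{sec:related}

\textbf{Strategic Usage}\quad
The model and the theorem are due to \citet{shekhtman2024strategic}, whose proof is the only earlier one we know of. Two of our ingredients are theirs: a service has zero loss on every user it has previously observed, and there are only $nm$ pairs to observe. We reprove the first in Lemma~\ref{lem:once}. Our contributions are the payoff comparison in Lemma~\ref{lem:reduce}, which takes the place of their Lemma~5, Lemma~7 and Corollary~8, and the removal of invariance, and with it stickiness, from the proof.

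\medskip\noindent\textbf{Mistake Bounds}\quad
Bounding the number of errors without controlling when they happen is the viewpoint of the mistake-bound model \citep{littlestone1988learning}. It is folklore in that model that a learner consistent with its past data errs at most once on each point. Our count applies this fact to each service.

\medskip\noindent\textbf{Other Models of User Response}\quad
Users may also react to a model by altering their features \citep{hardt2016strategic} or by deciding whether to apply to a single classifier \citep{horowitz2024classification}. \citet{su2024learning} and \citet{narang2026dynamics} prove convergence to stationary points for multiple learners taking gradient steps. Their users favor low loss rather than positive predictions, so those results concern different dynamics.

\section{PROBLEM SETTING}\label{sec:setting}

We use the model of \citet{shekhtman2024strategic}. User $i\in\{1,\dots,n\}$ has fixed features $x_i\in\mathcal X$ and a label $y_i\in\{+1,-1\}$, and is called \emph{negative} if $y_i=-1$. Service $j\in\{1,\dots,m\}$ deploys a classifier $h_j$ from a class $\mathcal H$. We write $H=(h_1,\dots,h_m)$.

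\subsection{Strategic Users}

A classifier $h$ gives user $i$ a utility $u(x_i,h)\in\mathbb R$. For a fixed $q>1$, the payoff to user $i$ from a vector $a\in\mathbb R_+^m$ of nonnegative usages is
\begin{equation}\label{eq:payoff}
U_i(a;H)=\sum_{j=1}^m a_j\,u(x_i,h_j)-\frac1q\Big(\sum_{j=1}^m a_j\Big)^q .
\end{equation}
The chosen usage vectors are the rows $A_i$ of a matrix $A\in\mathbb R_+^{n\times m}$.

\subsection{Learning Updates for Services}

Services measure error by a loss $\ell(h,x,y)$, about which we make two assumptions.

\begin{ass}[Loss and utility]\label{ass:sign}
The loss is nonnegative. If $y_i=-1$ and $u(x_i,h)>0$, then $\ell(h,x_i,y_i)>0$.
\end{ass}

\begin{ass}[Realizability]\label{ass:real}
Some $h^\star\in\mathcal H$ has $\ell(h^\star,x_i,y_i)=0$ for every user $i$.
\end{ass}

Both hold in the setting of Shekhtman and Dean. The second is their Assumption~3. Their Assumption~2 makes the loss nonnegative and $-y\ell$ a strictly increasing function of utility, with loss $v>0$ at utility zero. A negative user with positive utility therefore has loss greater than $v$, which gives our Assumption~\ref{ass:sign}.

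At time $t$, the training objective of service $j$ is determined by a memory matrix $M^t\in\mathbb R_+^{n\times m}$:
\begin{equation}\label{eq:loss}
L_j^t(h)=\sum_{i=1}^n\frac{M^t_{ij}}{\sum_{k=1}^n M^t_{kj}}\,\ell(h,x_i,y_i),
\end{equation}
where $L_j^t\equiv0$ if the denominator vanishes.

\subsection{Interaction Dynamics}

Fix a memory parameter $p>0$. Starting from any $(H^0,A^0)$ and $M^0=0$, at each time $t\ge1$ the services retrain, the users best respond, and the memory is updated:
\begin{equation}\label{eq:dyn}
h_j^t\in\argmin_{h\in\mathcal H}L_j^{t-1}(h),\qquad
A_i^t\in\argmax_{a\in\mathbb R_+^m}U_i(a;H^t),\qquad
M^t=\frac{A^t+pM^{t-1}}{1+p}.
\end{equation}
Shekhtman and Dean further require the service updates to be sticky. We allow arbitrary tie-breaking on both sides. Our statements apply to every trajectory of \eqref{eq:dyn}, and so to every outcome of a randomized rule. We abbreviate $u^t_{ij}=u(x_i,h_j^t)$ and $\ell^t_{ij}=\ell(h_j^t,x_i,y_i)$.

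\section{THEORETICAL RESULTS}\label{sec:results}

Assumptions~\ref{ass:sign} and~\ref{ass:real} are in force throughout. The target states are those of the original theorem.

\begin{definition}[\citealp{shekhtman2024strategic}]
The state $(H^t,A^t)$ is \emph{zero-loss} if
\textup{(i)} $A^t_{ij}\ell^t_{ij}=0$ for all $i,j$, and
\textup{(ii)} $u^t_{ij}\le0$ for all negative users $i$ and all $j$.
\end{definition}

We call the pair $(i,j)$ a \emph{mistake} at time $t\ge1$ if $A^t_{ij}\ell^t_{ij}>0$.

\subsection{The Role of Memory}

Memory keeps a service from repeating a mistake.

\begin{lemma}\label{lem:once}
Each pair $(i,j)$ is a mistake at most once.
\end{lemma}

\begin{proof}
Suppose $A^s_{ij}>0$ with $s\ge1$, and let $t\ge s$. Since $p>0$, we have $M^t_{ij}>0$. By realizability, $L_j^t(h_j^{t+1})\le L_j^t(h^\star)=0$. Every term of \eqref{eq:loss} is nonnegative and user $i$ has positive weight, so $\ell^{t+1}_{ij}=0$. Hence $(i,j)$ is never a mistake after time $s$.
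\end{proof}

\subsection{Characterizing Zero-Loss States}

Condition~(ii) concerns all services, including those that have never observed the user. For best-responding users, it nevertheless follows from condition~(i).

\begin{lemma}\label{lem:reduce}
If there is no mistake at time $t\ge1$, then $(H^t,A^t)$ is zero-loss.
\end{lemma}

\begin{proof}
Condition~(i) is the hypothesis. Let $i$ be a negative user. Each service that $i$ uses has zero loss on $i$, and so gives nonpositive utility by Assumption~\ref{ass:sign}. Thus $U_i(A_i^t;H^t)\le0$. Placing usage $\varepsilon>0$ on any one service $j$, and none elsewhere, can do no better:
\[
\varepsilon u^t_{ij}-\varepsilon^q/q\;\le\;U_i(A_i^t;H^t)\;\le\;0 .
\]
Since $q>1$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $u^t_{ij}\le0$.
\end{proof}

\subsection{Convergence}

The main theorem of \citet{shekhtman2024strategic} is the second sentence of the following statement.

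\begin{theorem}\label{thm:main}
For any $p>0$ and any tie-breaking, $(H^t,A^t)$ is zero-loss at all but at most $nm$ times $t\ge1$. In particular, there is a finite $T$ such that $(H^\tau,A^\tau)$ is zero-loss for every $\tau>T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, every exceptional time has a mistake. By Lemma~\ref{lem:once}, there are at most $nm$ mistakes in total. Take $T$ to be the last exceptional time, or $0$ if there is none.
\end{proof}

This completes the proof of the theorem. The original proof also yields a numerical value of $T$, although the original statement does not include one. We recover that value as well, using two further properties of the original setting.

\begin{prop}\label{prop:time}
Theorem~\ref{thm:main} holds with $T=nm$ if, in addition,
\begin{enumerate}
\item[\textup{(a)}] updates are sticky: $H^{t+1}=H^t$ whenever $t\ge1$ and $L_j^t(h_j^t)=L_j^{t-1}(h_j^t)$ for all $j$; and
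\item[\textup{(b)}] classifiers that give a user equal utility have equal loss on that user.
\end{enumerate}
\end{prop}

Properties (a) and (b) follow from Assumptions~4 and~2 of Shekhtman and Dean, respectively. They force the exceptional times to come first. The appendix gives this argument, along with an example showing that no such bound holds without~(a).

\section{CONCLUSION \& DISCUSSION}\label{sec:conclusion}

Convergence under strategic usage is a mistake bound. Memory and realizability limit each user--service pair to one mistake, and user optimality ensures that every state that is not zero-loss contains a mistake. Stickiness is needed only to control when the mistakes occur.

Strict monotonicity of the loss is not used at all. For example, the hinge loss $\ell=\max\{0,1-yu\}$ with linear utility is constant beyond the margin, but it satisfies Assumption~\ref{ass:sign} and property~(b), so our results apply to it on realizable data. The proof does rely on realizability and on a finite pool of users, and we make no claim without them.

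\appendix

\section{Missing Proofs}

Theorem~\ref{thm:main} does not depend on this appendix.

\subsection{Convergence Time}

The following argument also gives a short proof of the invariance property of \citet[Proposition~3]{shekhtman2024strategic}.

\begin{proof}[Proof of Proposition~\ref{prop:time}]
There are at most $nm$ exceptional times, so it suffices to show that a zero-loss state at time $t\ge1$ is followed by another.

Realizability gives $L_j^{t-1}(h_j^t)=0$, so $M^{t-1}_{ij}\ell^t_{ij}=0$ for all $i,j$. Since also $A^t_{ij}\ell^t_{ij}=0$, the memory update gives $M^t_{ij}\ell^t_{ij}=0$. Hence $L_j^t(h_j^t)=0$ for all $j$, and $H^{t+1}=H^t$ by (a). Thus $A^t$ and $A^{t+1}$ are best responses to the same classifiers.

Suppose $A^{t+1}_{ij}>0$. User $i$ then pays a positive cost in \eqref{eq:payoff} and does at least as well as with zero usage, so some service offers $i$ positive utility. A small usage of that service earns a positive payoff, so zero usage is not optimal, and $A^t_{ik}>0$ for some $k$. Both $j$ and $k$ maximize the utility of user $i$, because moving usage to a better service would raise the payoff at the same cost. By (b), $\ell^{t+1}_{ij}=\ell^t_{ik}=0$. There is therefore no mistake at time $t+1$, and Lemma~\ref{lem:reduce} applies.
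\end{proof}

Under the convention $M^0=0$, the first usage to enter memory is $A^1$. If $A^0$ is a best response and also enters memory, as in the worked examples of Shekhtman and Dean, all indices shift by one. The conclusion then holds for $\tau\ge nm$, which is the form given in their appendix.

\subsection{A Counter-Example}

Without stickiness, the last mistake can come arbitrarily late. The mechanism is that of \citet[Proposition~4]{shekhtman2024strategic}.

\begin{ex}
Take one negative user and one service. Let $\mathcal H$ consist of the two constant classifiers, with $u(x,h)=h(x)$ and $\ell(h,x,y)=1-yh(x)$. Fix $N\ge1$, and let the service deploy the constant $-1$ at all times before $N$. The user stays away, so the memory remains zero and both classifiers minimize the training objective. The service may therefore deploy the constant $+1$ at time $N$, and the resulting state is not zero-loss.
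\end{ex}

\end{document}
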